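# Resetting Only the Memory: Rapid Stabilization of Linear Delay Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller for a delay hybrid system supplies the initial function of each new mode. In the existing formulation this function may end anywhere, so a reset also moves the physical state. This paper asks what can be achieved when a reset may rewrite only the stored history. We consider linear modes with one delay each, instantaneous transitions chosen by an adversary, and resets that know the current state and may write histories of any amplitude. For every positive dwell time, a finite recursion on subspaces decides whether all exponential decay rates are achievable. For controllable modes of dimension $n$ with delays at most $\tau$, any dwell time above $(n-1)\tau$ suffices, even if every mode is unstable. The bound is sharp for $n\ge2$, already for two stable modes. When the modes are delayed feedback laws of full row rank for one plant, stabilization under arbitrary switching is possible exactly when the plant is stabilizable. For nonlinear modes whose linearizations are controllable and meet these conditions, we obtain local reach-avoid controllers.

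## 1 Introduction

A delay hybrid system switches between modes governed by delay differential equations (DDEs) [1]. Each new mode needs an initial function. Su et al. [13] proposed to design this function, so that a delayed feedback law starts from artificial data instead of recorded measurements. They synthesize such *reset controllers* by a reach-avoid analysis of each mode, followed by a computation on the transition graph.

The appeal of this mechanism is that overwriting a buffer needs no actuator. However, the initial functions in [13] need not agree with the current state, so the synthesized resets can move the plant as well. We study resets that leave the plant where it is. Such a reset acts as an open-loop input for one delay interval. The buffer meanwhile records the resulting motion and then feeds it back, when nothing is left to choose. We call this feedback an *echo*. The next transition may occur in the middle of one.

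Controller initialization is well understood without delay. Hespanha and Morse [6] showed that finitely many stabilizing controllers for a linear plant can be realized and reset so that arbitrary switching is stable, and [11] optimizes the initialization. These results concern stabilizing controllers of finite dimension and exploit the choice of realization, whereas a delay line has a fixed realization. Dwell-time theorems for switched DDEs, such as [15], assume stable modes and give bounds that depend on the coefficients. Stabilization by a permanently acting input is studied in [3] for switched systems and in [8] for delay systems. If resets recur within every delay interval, there is no echo, and the buffer is a generalized hold [7].

The closest criterion to ours is due to Picchiotti, Alves Lima and Girard [10]. They characterize arbitrarily fast stabilization of discrete-time switched systems by a subspace recursion, and show that it is equivalent to stabilization in fixed time. Our recursion follows the same general pattern, but its steps cannot rest on exact arrival: already for $\dot x(t)=x(t-\tau)$, no solution with $x(0)\neq0$ is eventually zero. Our proofs borrow impulsive inputs and high-gain scaling from [5,14], and the spectral treatment of unstable roots from [9]. To our knowledge, the power of memory-only resets has not been determined before.

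Our main contributions, for linear modes with one delay each, are the following.

- We give a necessary and sufficient algebraic test for achieving every decay rate, for any transition graph and any positive dwell time (Theorems 1 and 2).
- We prove that $(n-1)\tau$ is the exact universal dwell-time threshold for controllable modes with delay $\tau$ (Theorem 3).
- We prove a counterpart of the Hespanha–Morse theorem for delayed feedback of full row rank. The individual feedback laws need not be stabilizing (Theorem 4).

**Organization.** Sect. 2 formulates the problem, and Sect. 3 analyzes a single mode. Sect. 4 treats synthesis under a dwell time, and Sect. 5 treats arbitrary switching. Sect. 6 derives local reach-avoid controllers for nonlinear modes. Sect. 7 concludes.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm, $*$ for convolution, $\partial$ for $d/dt$, and a hat for the Laplace transform. For a rational matrix, $O(s^{-j})$ refers to $s\to\infty$, and *proper* means $O(1)$. We put $\|w\|_\beta=\int_0^\infty e^{\beta t}|w(t)|\,dt$. The letter $c$ denotes constants that may change from line to line.

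### 2.1 Delay Differential Equation

Each mode has the form

$$\dot x(t)=Ax(t)+BKx(t-\tau),\qquad \tau>0, \tag{1}$$

where $B\in\mathbb R^{n\times p}$ and $K\in\mathbb R^{p\times n}$ have rank $p\geq1$. Every nonzero delay matrix factors in this way. Let $K^+$ be a right inverse of $K$, and put

$$R(s)=(sI-A)^{-1},\qquad G=KRB,\qquad \Delta(s)=sI-A-e^{-s\tau}BK.$$

Let $\mathcal F_j=\operatorname{im}[B,AB,\dots,A^{j-1}B]$, with $\mathcal F_0=\{0\}$. The controllable subspace is $\mathcal F=\mathcal F_\infty=\mathcal F_n$, and $\nu\le n$ denotes the least $j$ with $\mathcal F_j=\mathcal F$. The mode is *controllable* if $\mathcal F=\mathbb R^n$.

The fundamental matrix $X$ vanishes for $t<0$ and has transform

$$\Delta^{-1}=\sum_{k\ge0}e^{-ks\tau}(RBK)^kR. \tag{2}$$

In the time domain this sum is locally finite. The solution with initial function $\phi$ and $\phi(0)=\xi$ is

$$x=X\xi+X*Bu,\qquad u(t)=K\phi(t-\tau)\ \text{ on }[0,\tau], \tag{3}$$

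with $u=0$ elsewhere. We use two standard facts.

**(F1)** A rational matrix that is $O(s^{-j-1})$, $j\ge0$, is the transform of a function that vanishes for $t<0$ and is an exponential polynomial for $t\ge0$. Its distributional derivatives up to order $j$ are locally bounded on $\mathbb R$. By (2), $X^{(j)}$ is therefore locally bounded on $((j-1)\tau,\infty)$.

**(F2)** Each right half-plane contains finitely many zeros of $\det\Delta$. Call $\beta>0$ *regular* if none has real part $-\beta$. For regular $\beta$, let $Y(t)$ be the sum of the residues of $e^{st}\Delta(s)^{-1}$ in $\operatorname{Re}s>-\beta$. Then $X(t)-Y(t)=O(e^{-\beta't})$ on $t\ge0$, for some $\beta'>\beta$ [4].

### 2.2 Delay Hybrid Automata

**Definition 1 (Linear Delay Hybrid Automaton).** A linear delay hybrid automaton (dHA) consists of a finite set $Q$ of modes, a set $E\subseteq Q\times Q$ of transitions, and an equation (1) with data $(A_q,B_q,K_q,\tau_q)$ for each $q\in Q$.

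A *switching signal with dwell time* $D\ge0$ is a finite or infinite path $q_0,q_1,\dots$ in $(Q,E)$, with entry times $0=t_0<t_1<\cdots$ that satisfy $t_{i+1}-t_i\ge D$ and do not accumulate. If the path is finite, its last mode remains active forever.

**Definition 2 (Memory Reset).** When mode $q$ is entered with current state $\xi$, including at time $0$, a *memory reset* selects an initial function

$$\phi\in C([-\tau_q,0],\mathbb R^n)\quad\text{with}\quad\phi(0)=\xi.$$

A *reset controller* is any rule for this selection that uses only $q$, $\xi$ and the past. It is *linear* if $\phi$ depends only on $q$ and $\xi$, and linearly on $\xi$.

**Remark 1.** Compared with [13], transitions take no time and their guards are always enabled. Guards that merely exclude some switching signals do not affect our positive results.

**Example 1.** Our running example is the double integrator with a delayed PD controller,

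$$\ddot z(t)=-k_1z(t-\tau)-k_2\dot z(t-\tau),\qquad k_2\ne0.$$

Here $x=(z,\dot z)^T$, $B=e_2$, and $G=-(k_2s+k_1)/s^2$. A memory reset may invent past measurements, but it changes neither the position nor the velocity.

### 2.3 Problem Formulation

A rate $\lambda>0$ is *achievable* at dwell time $D$ if there are a reset controller and a constant $M$ such that

$$|x(t)|\le Me^{-\lambda t}|x(0)|\qquad(t\ge0)$$

for all initial states and all switching signals with dwell time $D$.

> **Memory Reset Controller Synthesis.** Given a linear dHA and a dwell time, decide whether every rate is achievable. If so, construct a reset controller for any prescribed rate.

## 3 Memory Reset Analysis for DDE

In this section we fix one mode. We first reduce the design to a finite horizon, and then determine which echoes can be removed.

### 3.1 Reduction to a Finite Horizon

**Lemma 1.** *Let $\beta$ be regular. To each $w:[0,\infty)\to\mathcal F$ with $\|w\|_\beta<\infty$ one can linearly assign a continuous $u_w:\mathbb R\to\mathbb R^p$, supported in $[\tau/2,\tau]$, such that $e=X*(w+Bu_w)$ satisfies*

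$$\sup|u_w|+\sup_{t\ge0}e^{\beta t}|e(t)|+\|e\|_\beta\le c\|w\|_\beta.$$

**Proof.** The subspace $\mathcal F$ is invariant under $A$ and $BK$, and this proof does not use the rank of $K$. We may therefore restrict to $\mathcal F$ and assume that $(A,B)$ is controllable.

If $Y=0$ in (F2), take $u_w=0$. Otherwise, let $Y(t)=\Phi e^{Jt}\Psi$ be a minimal real realization. The eigenvalues of $J$ have real parts greater than $-\beta$. Since $e^{st}\Delta^{-1}\Delta$ has no poles, $\dot Y(t)=Y(t)A+Y(t-\tau)BK$. Observability of $(\Phi,J)$ then gives

$$J\Psi=\Psi A+e^{-J\tau}\Psi BK.$$

Suppose a complex row $\ell$ satisfies $\ell J=\mu\ell$ and $\ell\Psi B=0$. Then $\ell\Psi A=\mu\ell\Psi$, so controllability of $(A,B)$ gives $\ell\Psi=0$. Minimality gives $\ell=0$. Hence $(J,\Psi B)$ is controllable.

The vector $\int_0^\infty e^{-Jt}\Psi w\,dt$ has norm at most $c\|w\|_\beta$. By controllability we can choose $u_w$, linearly in this vector and with the required support, so that

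$$\int_0^\infty e^{-Jt}\Psi(w+Bu_w)\,dt=0.$$

It follows that $e=(X-Y)*(w+Bu_w)$, with $Y$ defined on all of $\mathbb R$. The function $e^{\beta t}(X(t)-Y(t))$ is bounded and integrable on $\mathbb R$, which gives the estimate. ∎

The next lemma turns a trajectory that is small on one window into a rapidly decaying one. It also enforces $\phi(0)=\xi$.

**Lemma 2.** *Let $\beta$ be regular and $T\ge\tau$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $t\le T$ and $0$ for $t\ge T+\tau$. Let $\xi\mapsto u_\xi\in C([0,\tau],\mathbb R^p)$ be linear on a subspace of $\mathcal F$, with $u_\xi(\tau)=0$. Suppose that, for some norm and some $\delta>0$, the function $y=X\xi+X*Bu_\xi$ satisfies*

$$|y(t)|\le\delta\|\xi\|\qquad(T-\tau\le t\le T+\tau).$$

*Then there is a linear memory reset on this subspace whose solution $x$ equals $y$ on $[0,\tau/2]$ and satisfies*

$$|x(t)-\chi(t)y(t)|\le c\,\delta e^{-\beta t}\|\xi\|\qquad(t\ge0).$$

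*The constant $c$ depends only on the mode, $\beta$, $T$ and $\chi$.*

**Proof.** Extend $y$ by zero to $t<0$. Differentiation gives $\chi y=X\xi+X*(Bu_\xi+d)$, where

$$d(t)=\dot\chi(t)y(t)+(\chi(t)-\chi(t-\tau))BKy(t-\tau).$$

The function $d$ takes values in $\mathcal F$, is supported in $[T,T+2\tau]$, and is bounded by $c\delta\|\xi\|$.

Choose a continuous scalar function $\kappa$ on $[0,\tau]$ that vanishes on $[0,\tau/2]$ and has $\kappa(\tau)=1$. Make its $L^1$ norm so small that $\|\kappa\|_{L^1}|\xi|\le\delta\|\xi\|$, and extend it by zero. Put

$$w=\kappa BK\xi-d,\qquad \phi(t-\tau)=K^+(u_\xi+u_w)(t)+\kappa(t)\xi\quad(0\le t\le\tau). \tag{4}$$

Then $\phi$ is continuous and $\phi(0)=\xi$. By (3), $x-\chi y=X*(w+Bu_w)$. Both $w$ and $u_w$ vanish on $[0,\tau/2]$, and $\|w\|_\beta\le c\delta\|\xi\|$. Lemma 1 completes the proof. ∎

### 3.2 The Predecessor Subspace

**Definition 3 (Predecessor Subspace).** Let $W\subseteq\mathbb R^n$ be a subspace, $\Pi$ the orthogonal projector onto $W^\perp$, and $m\ge1$ an integer. The space $\operatorname{Pre}_m(W)$ consists of the vectors $\sum_jA^jBU_j$, where $U(s)=\sum_jU_js^j$ ranges over the $\mathbb R^p$-valued polynomials with

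$$\Pi RBG^kU=O(s^{-2})\qquad\text{for all }k\ge m. \tag{5}$$

Intuitively, $U$ is an impulsive input and $RBG^kU$ is its echo at time $k\tau$. Condition (5) says that, modulo $W$, the echoes from time $m\tau$ onward contain neither impulses nor jumps.

The space $\operatorname{Pre}_m(W)$ grows with $W$. Since $RBG^k=O(s^{-k-1})$, we have

$$\mathcal F_m\subseteq\operatorname{Pre}_m(W)\subseteq\mathcal F. \tag{6}$$

The characteristic polynomial of $G$ has proper coefficients. By the Cayley–Hamilton theorem, it suffices to impose (5) for $m\le k<m+p$.

**Lemma 3.** *A vector $\eta$ is orthogonal to $\operatorname{Pre}_m(W)$ if and only if there are proper rational rows $V_k$ with*

$$\eta^TRB=\sum_{k=m}^{m+p-1}V_k\,\Pi RBG^k. \tag{7}$$

**Proof.** The coefficient of $s^{-1}$ in $RBU$ is $\sum_jA^jBU_j$. Hence (5) and (7) imply orthogonality.

Conversely, let $\eta\perp\operatorname{Pre}_m(W)$, and stack the matrices $\Pi RBG^k$, $m\le k<m+p$, into a matrix $\Xi$. The proper rational functions form a principal ideal domain whose only prime is $1/s$. Thus $\Xi$ has a Smith form $\Xi=S_1\Lambda S_2$. Here $S_1,S_2$ and their inverses are proper, and the $i$th column of $\Lambda$ is either $s^{-r_i}e_i$ or zero. In the latter case put $r_i=\infty$.

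Let $g=\eta^TRBS_2^{-1}$. Suppose some entry $g_i$ has leading term $as^{-l}$ with $a\ne0$ and $l<r_i$. Let $U$ be the polynomial part of $s^{l-1}S_2^{-1}e_i$. Both $\Xi$ and $RB$ are $O(s^{-1})$, so discarding the remaining part changes their products with this vector by $O(s^{-2})$. Therefore

$$\Xi U=O(s^{-2}),\qquad \eta^TRBU=as^{-1}+O(s^{-2}).$$

This contradicts orthogonality. Hence $g_i=O(s^{-r_i})$ for all $i$, with $g_i=0$ if $r_i=\infty$. So $g$ is a proper row times $\Lambda$, which gives (7). ∎

The conditions on the $g_i$ are finitely many linear equations in $\eta$. Thus $\operatorname{Pre}_m(W)$ can be computed by finitely many arithmetic operations and zero tests. We now show that it describes exactly what a memory reset can do.

**Theorem 1.** *Let $D>0$, $m=\lceil D/\tau\rceil$, and let $W$ be a subspace.*

*(a) For all $\beta,\delta>0$, there are a constant $c$ and a linear memory reset on $\operatorname{Pre}_m(W)$ whose solutions satisfy*

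$$|x(t)|\le ce^{-\beta t}|\xi|\quad(t\ge0),\qquad \operatorname{dist}(x(t),W)\le\delta e^{-\beta t}|\xi|\quad(t\ge D).$$

*(b) There are $\beta_0,c>0$ such that every solution with $x(t)=O(e^{-\beta_0t})$, whatever its initial function, satisfies*

$$\operatorname{dist}(x(0),\operatorname{Pre}_m(W))\le c\sup_{t\ge D}e^{\beta_0t}\operatorname{dist}(x(t),W).$$

For (a), the beginning of the buffer drives the state to zero. The end of the buffer holds a negative copy of the predicted echo, which is played just before the echo arrives.

**Proof.** (a) We may increase $\beta$ to make it regular. Choose $U$ satisfying (5), linearly in $\xi$, with $\xi=-\sum_jA^jBU_j$. Then

$$P=R(\xi+BU)=\sum_jR\,(s^jI-A^j)BU_j$$

is a polynomial. Let $0<\varepsilon<D-(m-1)\tau$, so that $\varepsilon<\tau$. Take a smooth probability density $\rho$ supported in $[0,\varepsilon]$, and put

$$u_\xi(t)=U(\partial)\rho(t)-KP(\partial)\rho(t-\tau+\varepsilon).$$

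Let $y=X\xi+X*Bu_\xi$. From $\Delta\hat y=\xi+B\hat u_\xi$ and $\Delta P=\xi+BU-e^{-s\tau}BKP$, we obtain

$$\Delta(\hat y-P\hat\rho)=(1-\hat\rho)\xi+(1-e^{s\varepsilon})\hat\rho\,e^{-s\tau}BKP.$$

By (2), this means

$$\begin{aligned}y(t)={}&P(\partial)\rho(t)+(X-X*\rho)(t)\xi\\&+\sum_{k\ge1}\big[(h_k*\rho)(t-k\tau)-(h_k*\rho)(t-k\tau+\varepsilon)\big],\end{aligned} \tag{8}$$

where $h_k$ is the causal distribution with

$$\hat h_k=(RBK)^kP=RBG^kU+O(s^{-2}).$$

Each $h_k$ is independent of $\varepsilon$ and is an exponential polynomial on $(0,\infty)$.

Consider (8) on a bounded subset of $[D,\infty)$, where only finitely many terms occur.

- The first term vanishes.
- The second is $O(\varepsilon)|\xi|$, since $X$ is locally Lipschitz on $[0,\infty)$.
- For $k<m$ we have $t-k\tau>\varepsilon$. The $k$th summand involves only the smooth part of $h_k$, so it is $O(\varepsilon)|\xi|$.
- For $k\ge m$, the function $\Pi h_k$ is locally Lipschitz on $\mathbb R$ by (5) and (F1). Hence $\Pi$ times the $k$th summand is $O(\varepsilon)|\xi|$.

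Thus $|\Pi y|=O(\varepsilon)|\xi|$ on this set.

Next choose an integer $m'\ge1$ larger than the degrees of all the polynomials $U$. Then $\hat h_k=O(s^{-2})$ for $k\ge m'$. The same argument without $\Pi$ gives $|y|=O(\varepsilon)|\xi|$ on bounded subsets of $[m'\tau,\infty)$. Apply Lemma 2 with $T=(m'+1)\tau$, and take $\varepsilon$ small.

(b) Fix a representation (7) for each vector $\eta$ in a basis of $\operatorname{Pre}_m(W)^\perp$. Choose $\beta_0$ so that all poles of $R$ and of the rows $V_k$ lie in $\operatorname{Re}s>-\beta_0$.

For a proper rational matrix $V$ with poles in this half-plane, let $V^\sharp(t)$ be the sum of the residues of $e^{st}V(s)$. For continuous $f=O(e^{-\beta_0t})$ on $[0,\infty)$, define

$$(V(\partial)f)(t)=V(\infty)f(t)-\int_0^\infty V^\sharp(-\sigma)f(t+\sigma)\,d\sigma. \tag{9}$$

This is convolution with the anticausal measure whose two-sided Laplace transform is $V$. Consequently, products correspond to compositions, and these operators commute with left shifts.

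Put $v(t)=Kx(t-\tau)$. Since $e^{-At}x(t)\to0$, integrating $\dot x=Ax+Bv$ backward from infinity gives $x=(RB)(\partial)v$. Hence $v(\cdot+\tau)=G(\partial)v$, and so $x(\cdot+k\tau)=(RBG^k)(\partial)v$. Now (7) yields

$$\eta^Tx(0)=\sum_{k=m}^{m+p-1}\big(V_k(\partial)\Pi x\big)(k\tau).$$

By (9), the right side is bounded by $c\sup_{t\ge m\tau}e^{\beta_0t}|\Pi x(t)|$. Since $m\tau\ge D$, the claim follows. ∎

**Example 2.** Suppose $p=1$. Let $r$ be the relative degree of $G$, and let $j\le\infty$ be the largest index with $\mathcal F_j\subseteq W$. Comparing orders in (5) gives

$$\operatorname{Pre}_m(W)=\mathcal F_{j+rm}. \tag{10}$$

In Example 1, therefore, $\operatorname{Pre}_1(\{0\})=\mathbb Re_2$ and $\operatorname{Pre}_2(\{0\})=\mathbb R^2$. A nonzero initial position can be made negligible on $[D,\infty)$ for any $D>\tau$, but not for $D=\tau$. When $k_1=0$, the obstruction is the identity

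$$z(0)=z(\tau)+\big(\dot z(2\tau)-\dot z(\tau)\big)/k_2,$$

which holds for every initial function.

## 4 Reset Controller Synthesis under a Dwell Time

### 4.1 A Fixed Point on the Transition Graph

We now propagate predecessor subspaces through the graph. Write $\operatorname{Pre}^q$ for the operator of mode $q$ with $m=\lceil D/\tau_q\rceil$. An empty intersection means $\mathbb R^n$.

> **Algorithm 1: Memory Reset Test**
>
> **Require:** a linear dHA and $D>0$.
>
> 1. Set $W_q^0=\{0\}$ for all $q\in Q$.
> 2. Compute $W_q^{i+1}=\operatorname{Pre}^q\big(\bigcap_{(q,q')\in E}W_{q'}^i\big)$ for all $q$, until no subspace changes.
> 3. Return *success* if all final subspaces equal $\mathbb R^n$, and *failure* otherwise.

**Theorem 2 (Correctness).** *For $D>0$, every rate is achievable if and only if Algorithm 1 succeeds. More precisely:*

- **Termination:** *The subspaces are constant after at most $n|Q|$ rounds.*
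- **Soundness:** *On success, every rate is achieved by a linear reset controller.*
- **Completeness:** *On failure, there is a finite $\lambda_0$ such that no reset controller achieves a rate above $\lambda_0$.*

In particular, the answer depends on the delays only through the integers $\lceil D/\tau_q\rceil$.

**Proof.** **Termination.** By monotonicity, $W_q^i\subseteq W_q^{i+1}$. The sum of the dimensions is at most $n|Q|$.

**Soundness.** Suppose $W_q^N=\mathbb R^n$ for all $q$, and fix $\lambda>0$. Let $\pi_q^i$ be the orthogonal projector onto $W_q^i\cap(W_q^{i-1})^\perp$. We will choose weights $1=\omega_N\ge\dots\ge\omega_1>\omega_0=0$ and use the norms

$$\|\xi\|_q=\sum_{i=1}^N\omega_i|\pi_q^i\xi|.$$

For any such weights,

$$\|z\|_{q'}\le N\operatorname{dist}(z,W_{q'}^{i-1})+N\omega_{i-1}|z|. \tag{11}$$

Proceed through $i=N,\dots,1$. Given $\omega_i$, apply Theorem 1(a) in each mode with

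$$W=\bigcap_{(q,q')\in E}W_{q'}^{i-1},\qquad\beta=\lambda,\qquad\delta=\omega_i/(2N).$$

This gives resets on the spaces $W_q^i$, with a common constant $c_i\ge1$. If $i>1$, put $\omega_{i-1}=\omega_i/(2Nc_i)$. By (11), the solution from $\xi\in W_q^i$ satisfies $\|x(t)\|_{q'}\le\omega_ie^{-\lambda t}|\xi|$ for $t\ge D$ and every successor $q'$.

For general $\xi$, add the initial functions assigned to its components $\pi_q^i\xi$. The resulting solution satisfies

$$\|x(t)\|_{q'}\le e^{-\lambda t}\|\xi\|_q\quad(t\ge D,\ (q,q')\in E),\qquad |x(t)|\le ce^{-\lambda t}|\xi|\quad(t\ge0). \tag{12}$$

Apply the first inequality to each completed stay in a mode, and the second to the current stay. This gives rate $\lambda$.

**Completeness.** Let $W_q$ be the final subspaces. Apply Theorem 1(b) in each mode to $W=\bigcap_{(q,q')\in E}W_{q'}$, and take $\beta_0$ large enough for all modes. Consider a controller that achieves a rate $\lambda\ge\beta_0$.

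Suppose mode $q$ is entered at $\xi\notin W_q$. Staying there forever is admissible, so the solution selected by the controller is $O(e^{-\beta_0t})$. Moreover $W_q=\operatorname{Pre}^q(W)$. By Theorem 1(b), there is a time $t\ge D$ after entry with

$$\operatorname{dist}(x(t),W)\ge(2c)^{-1}e^{-\beta_0t}\operatorname{dist}(\xi,W_q)>0.$$

In particular, $q$ has a successor. The functions $\operatorname{dist}(\cdot,W)$ and $\max_{(q,q')\in E}\operatorname{dist}(\cdot,W_{q'})$ are norms on $\mathbb R^n/W$, so they are equivalent. Since $t\ge D>0$, the constants can be absorbed in the exponent. Thus some successor $q'$ satisfies

$$\operatorname{dist}(x(t),W_{q'})\ge e^{-\lambda_0t}\operatorname{dist}(\xi,W_q),$$

where $\lambda_0\ge\beta_0$ depends only on the dHA and $D$.

Switch to $q'$ at this time and repeat. On failure we can start with $x(0)\notin W_{q_0}$, and we obtain $|x(t_i)|\ge e^{-\lambda_0t_i}\operatorname{dist}(x(0),W_{q_0})$ for all $i$. Hence $\lambda\le\lambda_0$. ∎

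**Example 3.** Let mode 1 be Example 1 with delay $\tau_1$. Let mode 2 be the same system with its coordinates exchanged and delay $\tau_2$, and let $E=\{(1,2),(2,1)\}$.

If $D\le\min(\tau_1,\tau_2)$, formula (10) shows that the algorithm stops at $W_1=\mathbb Re_2$ and $W_2=\mathbb Re_1$. Otherwise, one subspace is $\mathbb R^2$ after one round, and both are after two. So every rate is achievable exactly when $D>\min(\tau_1,\tau_2)$.

### 4.2 The Universal Dwell Time

**Theorem 3.** *(a) Suppose every mode is controllable and $D>(\nu_q-1)\tau_q$ for all $q$. Then every rate is achievable. In particular, $D>(n-1)\max_q\tau_q$ suffices.*

*(b) For all $n\ge2$ and $\tau>0$, there is a linear dHA with two controllable, exponentially stable modes of delay $\tau$ such that every reset controller has an unbounded execution with dwell time $(n-1)\tau$.*

**Proof.** (a) We have $\lceil D/\tau_q\rceil\ge\nu_q$. By (6), $W_q^1=\mathbb R^n$ for all $q$.

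(b) Put $a(s)=\frac12(s-1)^{n-1}$ and $b(s)=(s+1)^n$. For mode 1, take the controller canonical realization $(A,B,K)$ of $G=a/b$. In the closed right half-plane $|G|\le\frac12$, so $\det\Delta=b\,(1-e^{-s\tau}G)$ has no zero there. The mode is therefore exponentially stable.

Consider a bounded solution, and put $z=e_1^Tx$ and $y=Kx$. For $t>0$,

$$a(\partial)z(t)=y(t)=b(\partial)z(t+\tau).$$

Iterating this identity in the sense of distributions, with $D=(n-1)\tau$, gives

$$a(\partial)^nz=b(\partial)^{n-1}y(\cdot+D)\qquad\text{on }(0,\infty).$$

The function $V=b^{n-1}/a^n$ is proper, and its only pole is $1$. Hence (9) defines $V(\partial)$ on bounded continuous functions. The difference $z-V(\partial)y(\cdot+D)$ is annihilated by $a(\partial)^n$, so it is a polynomial times $e^t$. It is also bounded, so it vanishes. Thus, for a constant $c_0>0$ independent of the initial function,

$$|e_1^Tx(0)|\le c_0\sup_{t\ge D}|Kx(t)|. \tag{13}$$

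The rows $e_1^T$ and $K$ are independent because $n\ge2$. Choose an invertible $S$ with $e_1^TS=8c_0^2K$ and $KS=e_1^T$. Let mode 2 be $(S^{-1}AS,S^{-1}B,KS)$, which is also controllable and exponentially stable. Applying (13) to $Sx$ gives, in mode 2,

$$8c_0^2|Kx(0)|\le c_0\sup_{t\ge D}|e_1^Tx(t)|. \tag{14}$$

Allow transitions in both directions, and start in mode 1 with $e_1^Tx(0)\ne0$. Whatever history is written, the solution in each mode is bounded, so (13) and (14) apply. Leave each mode at a time $t\ge D$ when at least half of the corresponding supremum is attained. Each round trip then at least doubles $|e_1^Tx|$. ∎

## 5 Reset Controller Synthesis under Arbitrary Switching

We now turn to the situation that motivates [13], in which delayed feedback laws take over from one another. Suppose they act on one plant:

$$\dot x(t)=Ax(t)+B\big(F_qx(t)+K_qx(t-\tau_q)\big). \tag{15}$$

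As before, $B$ has full column rank and each $K_q$ has full row rank. For a single input, the latter just means $K_q\ne0$. Let $\alpha$ be the largest real part of an uncontrollable eigenvalue of $(A,B)$, with $\alpha=-\infty$ if there is none.

**Theorem 4.** *For the modes (15) and each $0<\lambda<-\alpha$, there are a norm $\|\cdot\|_*$ and a linear reset controller such that*

$$\|x(t)\|_*\le e^{-\lambda t}\|x(0)\|_*\qquad(t\ge0)$$

*for every switching signal with $D=0$. No rate above $-\alpha$ is achievable. In particular, some positive rate is achievable if and only if $(A,B)$ is stabilizable.*

A transition can now interrupt the initial transient, so that transient must contract at every instant. We use a scaled norm in which it does, and in which all echoes can be made small.

**Proof.** The motion in $\mathbb R^n/\mathcal F$ is independent of modes and resets, which proves the upper bound on the rate. For the construction, fix $\beta\in(\lambda,-\alpha)$ regular for all modes. It suffices to prove the inequality in each mode, with one norm for all modes. In Steps 1–3 we take $\xi\in\mathcal F$, and constants are independent of $\varepsilon$.

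**Step 1: a common transient.** By the Brunovský normal form [2], there is a feedback $F$ such that $A_0=(A+BF)|_{\mathcal F}$ consists of chains of integrators. Group the coordinates into levels $1,\dots,\nu$, so that level 1 is $\operatorname{im}B$ and $A_0$ maps level $i$ into level $i+1$. Feedback does not change $\mathcal F_j$, so in every mode $\mathcal F_j$ is the sum of the first $j$ levels.

There are a norm on $\mathcal F$, a number $L\ge1$, and continuous matrix functions $\Theta,\Omega$ on $[0,\infty)$, vanishing on $[L,\infty)$, such that

$$\Theta'=A_0\Theta+B\Omega,\qquad\Theta(0)=I,\qquad\|\Theta(\sigma)\|\le e^{-\sigma}.$$

To see this, choose a feedback $\tilde F$ and a norm with $\|e^{(A_0+B\tilde F)\sigma}\|\le e^{-2\sigma}$. Follow this feedback until time $L-1$. Then steer to zero in unit time by a fixed continuous control, linear in the state reached, that starts at the feedback value and ends at zero. On this last interval $\|\Theta\|\le ce^{-2(L-1)}$, which is at most $e^{-L}$ for large $L$.

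For $0<\varepsilon\le1$, let $\Sigma$ multiply level $i$ by $\varepsilon^{1-i}$, and put $\|\xi\|_\varepsilon=\|\Sigma\xi\|$. Then

$$\Sigma A_0=\varepsilon^{-1}A_0\Sigma,\qquad\Sigma B=B,\qquad c^{-1}|\xi|\le\|\xi\|_\varepsilon\le c\,\varepsilon^{1-\nu}|\xi|. \tag{16}$$

Fix a mode, write $\tau=\tau_q$ and $K=K_q$, and assume $L\varepsilon<\tau/2$. The curve $\zeta(t)=\Sigma^{-1}\Theta(t/\varepsilon)\Sigma\xi$ vanishes for $t\ge L\varepsilon$ and satisfies

$$\|\zeta(t)\|_\varepsilon\le e^{-t/\varepsilon}\|\xi\|_\varepsilon.$$

It solves $\dot\zeta=(A+BF_q)\zeta+Bu^1$ with

$$u^1(t)=(F-F_q)\zeta(t)+\varepsilon^{-1}\Omega(t/\varepsilon)\Sigma\xi.$$

Extend $\zeta$ by zero to $t<0$.

**Step 2: cancelling the moments of the echo.** Choose continuous functions $\psi_0,\dots,\psi_{\nu-2}$, supported in $(-1,0)$, with $\int\sigma^i\psi_j(\sigma)\,d\sigma=\delta_{ij}$ for $0\le i,j\le\nu-2$. Put

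$$u^2(t)=-\sum_{j=0}^{\nu-2}\psi_j\Big(\frac{t-\tau}{\varepsilon}\Big)\int_0^L\sigma^jK\zeta(\varepsilon\sigma)\,d\sigma,\qquad g=u^2+K\zeta(\cdot-\tau).$$

The function $g$ is supported in $[\tau-\varepsilon,\tau+L\varepsilon]$ and bounded by $c\|\xi\|_\varepsilon$. Its moments of orders $0,\dots,\nu-2$ vanish. Hence, for $0\le j\le\nu-1$, its $j$-fold primitive $g_j$ is supported in the same interval, and

$$\|g_j\|_{L^1}\le c\,\varepsilon^{j+1}\|\xi\|_\varepsilon. \tag{17}$$

For $u_\xi=u^1+u^2$, the function $y$ of Lemma 2 is $y=\zeta+X*Bg$.

**Step 3: the estimate.** The level-$i$ block of $RB$ is $O(s^{-i})$, and so is that of each $RBG^k$. By (2) and (F1), the level-$i$ block of $XB$ has a locally bounded derivative of order $i-1$. Integrate by parts $i-1$ times and use (17). On bounded intervals, level $i$ of $X*Bg$ is then at most $c\varepsilon^i\|\xi\|_\varepsilon$. With $T=(\nu+2)\tau$, this gives

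$$\|(X*Bg)(t)\|_\varepsilon\le c\,\varepsilon\|\xi\|_\varepsilon\qquad(0\le t\le T+\tau).$$

For $t\ge T-\tau$, the convolution uses $X$ only on $[(\nu-1)\tau,\infty)$. There (F1) allows $\nu-1$ integrations by parts in every level, so

$$|y(t)|\le c\,\varepsilon^\nu\|\xi\|_\varepsilon\qquad(T-\tau\le t\le T+\tau).$$

Apply Lemma 2 with the norm $\|\cdot\|_\varepsilon$ and $\delta=c\varepsilon^\nu$. The resulting solution stays in $\mathcal F$ and equals $\zeta$ on $[0,\tau/2]$. By (16), it satisfies $\|x(t)\|_\varepsilon\le c\varepsilon e^{-\beta t}\|\xi\|_\varepsilon$ for $t\ge\tau/2$. One sufficiently small $\varepsilon$ therefore gives, in every mode,

$$\|x(t)\|_\varepsilon\le e^{-\beta t}\|\xi\|_\varepsilon\qquad(t\ge0).$$

**Step 4: the uncontrollable part.** Write $x=(x_c,x_u)$ with $\mathcal F=\{x_u=0\}$. Then $\dot x_u=A_ux_u$ in every mode. Choose a norm with $\|e^{A_ut}\|_u\le e^{-\beta t}$.

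For $\xi=(0,\xi_u)$, let $\tilde x(t)=(0,e^{A_ut}\xi_u)$ for $t\ge0$, and $\tilde x=0$ before. Its defect on $t>0$,

$$d=\dot{\tilde x}-(A+BF_q)\tilde x-BK\tilde x(\cdot-\tau),$$

is bounded and takes values in $\mathcal F$. Also $\|d\|_\beta\le c|\xi|$, because $\beta<-\alpha$.

Use the reset (4) with this $d$, with $u_\xi=0$, and with any fixed $\kappa$ as described there. Then $(x_c,0)=x-\tilde x=X*(w+Bu_w)$. By Lemma 1 this function is $O(e^{-\beta t})$. It also vanishes at $0$ and has a bounded derivative. Hence, for some $c_1>0$,

$$\|x_c(t)\|_\varepsilon\le c_1te^{-\beta t}\|\xi_u\|_u.$$

Add the resets for the two components of $\xi$, and define

$$\|x\|_*=\|x_c\|_\varepsilon+\frac{c_1}{\beta-\lambda}\|x_u\|_u.$$

Then $\|x(t)\|_*\le(1+(\beta-\lambda)t)e^{-\beta t}\|\xi\|_*\le e^{-\lambda t}\|\xi\|_*$ in every mode. ∎

**Example 4.** Take finitely many PD controllers as in Example 1, with any delays and with gains of either sign. The double integrator is controllable, so memory resets achieve every rate under arbitrary switching. This holds even if each controller destabilizes the plant.

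## 6 Local Reach-Avoid for Nonlinear Modes

We finally return to the specification of [13]. Let the modes be

$$\dot x(t)=f_q(x(t),x(t-\tau_q)),\qquad f_q\in C^1,\quad f_q(0,0)=0,$$

with linearizations of the form (1).

**Theorem 5.** *Suppose that either*

- *$D>0$ and Algorithm 1 succeeds on the linearized dHA, or*
- *$D=0$ and the linearized modes have the form (15) with $(A,B)$ controllable.*

*For every $\lambda>0$, there are $r,M>0$ and memory resets, defined near the origin, with the following property. Every execution with dwell time $D$ and $|x(0)|<r$ satisfies $|x(t)|\le Me^{-\lambda t}|x(0)|$, and every history written along it is bounded by $M|x(0)|$.*

Consequently, let the safe set $\mathcal S$ be a neighborhood of the origin. From a sufficiently small initial ball, all these executions and their histories stay in $\mathcal S$, and the executions reach every target that is a neighborhood of the origin.

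**Proof.** In both cases all linearized modes are controllable; in the first case this follows from (6). Fix $\beta>\lambda$ regular for all modes. The proof of Theorem 2, or Theorem 4, gives linear resets and norms satisfying (12) with rate $\beta+1$.

Fix a mode. Let $\mathcal E$ be the Banach space of continuous functions on $[-\tau,\infty)$ with finite norm

$$\|e\|_{\mathcal E}=\sup_{t\ge-\tau}e^{\beta t}|e(t)|+\|e\|_\beta.$$

The linear solution $x^0$ from $\xi$, including its history, has $\|x^0\|_{\mathcal E}\le c|\xi|$. Lemma 1 gives a bounded linear map $\mathcal G:w\mapsto e$ into $\mathcal E$, where $e$ is extended by the history $K^+u_w(\cdot+\tau)$. Note that $e(0)=0$. Put

$$\mathcal N(x)(t)=f_q(x(t),x(t-\tau))-Ax(t)-BKx(t-\tau).$$

We have $\mathcal N(0)=0$. Since $f_q\in C^1$, the Lipschitz constant of $\mathcal N$, from a ball about $0$ in $\mathcal E$ to the norm $\|\cdot\|_\beta$, tends to zero with the radius. For small $\xi$, the contraction principle therefore gives a solution of

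$$e=\mathcal G\mathcal N(x^0+e),\qquad\|e\|_{\mathcal E}=o(|\xi|).$$

The function $x=x^0+e$ solves the nonlinear equation with $x(0)=\xi$. Use its history, which is bounded by $c|\xi|$, as the reset.

The equation for $e$ shows that $\dot e=o(|\xi|)$ uniformly on $t\ge0$. Together with $e(0)=0$ and the bound on $\|e\|_{\mathcal E}$, this gives $|e(t)|\le o(|\xi|)\,te^{-\beta t}$. For small $\xi$, all $t\ge D$ and every successor $q'$, it follows that

$$\|x(t)\|_{q'}\le(1+(\beta-\lambda)t)e^{-\beta t}\|\xi\|_q\le e^{-\lambda t}\|\xi\|_q.$$

Thus (12) holds near the origin. The norms of successive entry states do not increase, so a small initial state keeps all later resets within their domains. ∎

## 7 Conclusion

For linear modes with one delay each and any positive dwell time, we have determined when rewriting the memory can enforce every decay rate. The obstruction consists of the uncontrollable dynamics and finitely many echoes. For controllable modes with delays at most $\tau$, it disappears above the dwell time $(n-1)\tau$, and this bound cannot be improved. For delayed feedback of full row rank on one controllable plant, no dwell time is needed.

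The constructions use an exact model and the exact current state. They may write histories, and cause transients, much larger than that state. In an unstable mode they cancel the unstable spectral components exactly, so we claim no robustness for unbounded stays in such a mode. Amplitude constraints, measurement noise, and arbitrary switching between different plants are not settled here.

## References

[1] Y. Bai, T. Gan, L. Jiao, B. Xia, B. Xue, and N. Zhan. Switching controller synthesis for delay hybrid systems under perturbations. In *HSCC*, 2021. arXiv:2103.11565.

[2] P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6, 1970.

[3] D. Cheng, L. Guo, Y. Lin, and Y. Wang. Stabilization of switched linear systems. *IEEE Trans. Automatic Control*, 50, 2005.

[4] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

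[5] M. L. J. Hautus and L. M. Silverman. System structure and singular control. *Linear Algebra Appl.*, 50, 1983.

[6] J. P. Hespanha and A. S. Morse. Switching between stabilizing controllers. *Automatica*, 38, 2002.

[7] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automatic Control*, 32, 1987.

[8] Y. Ma, L. Wang, and H. Yu. Rapid stabilizability of infinite-dimensional control systems with time delays. arXiv:2601.22819, 2026.

[9] L. Pandolfi. On feedback stabilization of functional differential equations. *Boll. Unione Mat. Ital.*, 1975.

[10] F. Picchiotti, T. Alves Lima, and A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.

[11] F. R. Pour Safaei, J. P. Hespanha, and G. Stewart. On controller initialization in multivariable switching systems. *Automatica*, 48, 2012.

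[12] E. D. Sontag. *Mathematical Control Theory*, 2nd edition. Springer, 1998. (Background on controllability and minimal realizations.)

[13] H. Su, J. Zhu, S. Feng, Y. Bai, B. Gu, J. Liu, M. Yang, and N. Zhan. Reset controller synthesis for delay hybrid systems using reach-avoid analysis. arXiv:2309.05908, 2023.

[14] J. C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Part I. *IEEE Trans. Automatic Control*, 26, 1981.

[15] P. Yan and H. Özbay. Stability analysis of switched time delay systems. *SIAM J. Control Optim.*, 47, 2008.
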